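\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}
\newtheorem*{con}{Convention}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sn}[1]{\mathrm{S}_{#1}}
\newcommand{\An}[1]{\mathrm{A}_{#1}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Symmetric Constraints in Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Integer programs are studied whose $m$ inequalities are invariant under a group permuting the $n$ variables, while the utility vector is arbitrary. For the alternating group $\An{n}$, we show that they can be solved in polynomial time. If the utility vector is invariant too, then $O(m+n)$ arithmetic operations suffice, which is optimal and improves the known bound $O(mn^2)$. For every permutation group, we define an effective dimension~$d$, reduce the invariant programs to $2d$ variables, and show that they can express any 3-CNF formula in $\Omega(d)$ variables. Under a form of the exponential time hypothesis, this determines all classes of groups that admit a polynomial algorithm.
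\end{abstract}
\maketitle

\section{Introduction}

The starting point of this paper is a theorem of Herr and B\"odi~\cite{HB}. If the inequalities and the utility vector of an integer program in $n\geq5$ variables are invariant under~$\An{n}$, then the program is solved by testing at most $n$ points for feasibility.

Later work has developed the method behind this result. B\"odi, Herr and Joswig~\cite{BHJ} turned it into the core point algorithm, which needs $O(mn^2)$ operations for $m$ inequalities. Herr, Rehn and Sch\"urmann~\cite{HRS1} defined core points for arbitrary groups and derived algorithms for direct products of symmetric groups. In~\cite{HRS2}, they proved that a 2-homogeneous group has finitely many core points up to translation, and Ladisch and Sch\"urmann~\cite{LS} obtained finiteness for further groups under a coarser equivalence. These methods replace a feasible point by another one in the convex hull of its orbit, so they need an invariant utility vector. For a transitive group, only the sum of the variables can be optimized in this way.

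In this paper we remove the assumption on the utility vector and determine how much symmetry of the inequalities is then needed. There are three results.
\begin{enumerate}[1)]
\item In the original setting of~\cite{HB}, the program can be solved with $O(m+n)$ operations (Theorem~\ref{linear}). This is optimal. The algorithm reads only $O(m)$ of the $mn$ matrix entries.
\item If the inequalities are $\An{n}$-invariant, the program can be solved in polynomial time for \emph{every} utility vector (Corollary~\ref{poly}). For a general group~$G$, it reduces to a program in $2d(G,m)$ variables, where $d(G,m)$ is read off from the 3-cycles in~$G$ (Theorem~\ref{reduction}).
\item For \emph{every} permutation group, this reduction has a converse (Theorem~\ref{embedding}). Under a non-uniform exponential time hypothesis, a class of groups admits a polynomial algorithm if and only if $d(G,m)=O(\log m)$ on the class. Among primitive groups of large degree, only $\An{n}$ and $\Sn{n}$ qualify (Corollary~\ref{dichotomy}).
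\end{enumerate}
To solve the reduced programs, we use the singly exponential algorithm of the recent preprint~\cite{SE}. None of the three theorems depends on it, and Remark~\ref{older} records what older algorithms give instead.

\section{Preliminaries}

We consider integer programs, or IPs, of the form
\[\max\ \ip{c}{x}\qquad\text{s.t.}\quad Ax\leq b,\ x\in\Z^n,\]
with integral data and $c\neq0$. A \emph{row} is a pair $(a,\beta)$ representing one inequality $\ip{a}{x}\leq\beta$. All rows are listed explicitly, including any sign constraints. To \emph{solve} an IP is to find an optimal point or to report that it is infeasible or unbounded. We write $L$ for the encoding length, $\one$ for the all-ones vector, and $\log$ for the binary logarithm.

\begin{con}
\emph{Time} refers to bit complexity. \emph{Operations} are counted in the RAM model, as in~\cite{BHJ}: reading an entry, comparing, rounding and the arithmetic operations have unit cost.
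\end{con}

We quote the following bounds for programs without symmetry.

\begin{theo}\label{general}
An IP in $N$ variables can be solved
\begin{enumerate}[(a)]
\item in time $N^{O(N)}L^{O(1)}$, see \cite{Ka},
\item in randomized time $(\log 2N)^{O(N)}L^{O(1)}$, see \cite{RR},
\item in deterministic time $2^{O(N)}L^{O(1)}$, see \cite{SE}.
\end{enumerate}
For fixed $N$, $M$ rows and entries of at most $\varphi$ bits, an optimal point, if one exists, can be found with an expected number of $O(M+\varphi\log M)$ operations, see~\cite{Ei}.
\end{theo}

According to~\cite{SE}, randomized singly exponential algorithms were found independently by Letwin, Reis and Rothvoss.

For a group $G\leq\Sym(\Omega)$, we denote the stabilizer of a point, a set or a vector by a subscript, and the pointwise stabilizer of a set $F$ by $G_{(F)}$. The groups $\Alt(\Omega)$ and $\Sym(\Omega)$ are called \emph{giants}. The next three facts are needed only in Section~\ref{hard}. The last two rest on the classification of finite simple groups.

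\begin{theo}\label{groups}
\begin{enumerate}[(a)]
\item (Bochert, see \cite[Theorem 14.2]{Wi}.) A primitive subgroup of $\Sn{s}$ that is not a giant has index at least $\lfloor(s+1)/2\rfloor!$.
\item (See \cite[Chapter 4]{Ca}.) A 4-transitive group of degree at least $25$ is a giant.
\item (Babai \cite[Theorem 1.3.1(a)]{Ba}.) Let $H\leq\Sn{n}$, and let $\psi:H\to\Sn{s}$ be a homomorphism whose image is a giant, where $s>\max\{8,2+\log n\}$. Let $U$ be the set of points $x$ for which $\psi(H_x)$ is a giant. Then $\psi(H_{(U)})$ is a giant.
\end{enumerate}
\end{theo}

\section{Symmetries}

A group $G\leq\Sn{n}$ acts on $\mathbb{R}^n$ by $ge_i=e_{gi}$.

\begin{defi}
The system $Ax\leq b$ is \emph{$G$-invariant} if, for each $g\in G$, the map $(a,\beta)\mapsto(ga,\beta)$ preserves its multiset of rows.
\end{defi}

This is the notion of symmetry of~\cite{HB} without the condition on~$c$. It will turn out that only the 3-cycles of $G$ matter for the complexity.

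\begin{defi}
Join two indices if both are moved by the same 3-cycle in~$G$. The connected components of this graph are the \emph{cells} of~$G$, and $\kappa(G)$ is their number.
\end{defi}

If $X$ and $Y$ are intersecting sets of size at least three, then $\Alt(X)$ and $\Alt(Y)$ generate $\Alt(X\cup Y)$. Hence $G$ contains $\Alt(C)$ for every cell~$C$. Moreover, $G$ permutes its cells. A primitive group of degree $n\geq3$ is therefore either a giant with one cell, or it has $n$ cells.

\begin{defi}
Let $k(s,m)$ be the largest integer $k\leq s/2$ with $\binom{s}{k}\leq m$. For $m\geq n$, the \emph{effective dimension} of $G$ is
\[d(G,m)=\sum_{C\text{ cell of }G}\bigl(1+k(|C|,m)\bigr).\]
\end{defi}

\begin{lem}\label{dim}
Let $G\leq G'\leq\Sn{n}$ and $m\geq n$. Then
\begin{enumerate}[(a)]
\item $\kappa(G)\leq d(G,m)\leq\min\{n,\ \kappa(G)\log 2m\}$,
\item $d(G',m)\leq d(G,m)$,
\item $d(G,m^r)=O(d(G,m))$ for every fixed integer $r\geq1$.
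\end{enumerate}
\end{lem}

\begin{proof}
(a) For $k=k(s,m)$, we have $1+k\leq s$ and $2^k\leq\binom sk\leq m$.

(b) The cells of $G'$ are unions of cells of $G$, so it suffices to show that $k(s+s',m)\leq k(s,m)+k(s',m)+1$. If $k(s,m)<\lfloor s/2\rfloor$, then $\binom{s+s'}{k(s,m)+1}>m$, and thus $k(s+s',m)\leq k(s,m)$. The same holds with $s$ and $s'$ exchanged. In the remaining case, use $\lfloor(s+s')/2\rfloor\leq\lfloor s/2\rfloor+\lfloor s'/2\rfloor+1$.

(c) Put $h=1+k(s,m)$ and $K=k(s,m^r)$, and suppose that $K\geq h$. Then
\[(s/K)^K\leq m^r<\binom sh^r\leq(es/h)^{rh}.\]
Take logarithms and divide by $h\log(s/K)$. As $\log(s/K)\geq1$, we obtain $K/h\leq r(1+\log(eK/h))$. This bounds $K/h$ in terms of~$r$.
\end{proof}

\section{Invariant Utility Vectors}

In this section, $n\geq5$ and the system is $\An{n}$-invariant with $m$ rows. As in \cite{HB,BHJ}, the symmetry is assumed and not verified. An invariant utility vector is a multiple of~$\one$. After scaling and possibly replacing $x$ by $-x$, we have $c=\one$.

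For an integer $\sigma=qn+r$ with $0\leq r<n$, let $x(\sigma)$ be the point whose first $r$ entries are $q+1$ and whose other entries are~$q$. The next lemma and the midpoint argument in its proof are due to Herr and B\"odi~\cite{HB}.

\begin{lem}\label{neighbor}
If some feasible integer point has coordinate sum $\sigma$, then $x(\sigma)$ is feasible.
\end{lem}

\begin{proof}
Choose such a point $x$ of minimal norm. Suppose that $x_i\neq x_j$ have the same parity. Two further entries $x_{i'},x_{j'}$ also have equal parity. For $g=(i\,j)(i'\,j')$, the point $\frac12(x+gx)$ is integral, feasible and shorter than~$x$, a contradiction. So $x$ takes at most two values. In particular, it is fixed by a transposition, and $\An{n}x=\Sn{n}x$. If $x_i-x_j\geq2$, then $x-e_i+e_j$ is a shorter point on the segment from $x$ to $(i\,j)x$. Hence $x(\sigma)\in\Sn{n}x=\An{n}x$.
\end{proof}

A direct feasibility test for one point already costs $mn$ operations. We avoid such tests by extracting one row from each orbit while reading only a few entries of a typical row.

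\subsection*{\textbf{Finding Representatives}}

\begin{defi}
A row $(a,\beta)$ is \emph{constant} if $a$ is a multiple of~$\one$. A non-constant row is \emph{canonical} if $a$ is weakly decreasing, or if $a$ arises from a strictly decreasing vector by exchanging the last two entries.
\end{defi}

An $\Sn{n}$-orbit of vectors splits into two $\An{n}$-orbits exactly when the entries are distinct. So every $\An{n}$-orbit of non-constant rows has exactly one canonical member.

\begin{lem}\label{canonical}
There are at most $2m/(n-1)$ canonical rows, counted with multiplicity, and they can be listed with $O(m)$ operations.
\end{lem}

\begin{proof}
Put $\rho(a)=0$ if $a_1\leq a_n$. Otherwise, let $\rho(a)$ be the largest $j$ with $a_1\geq\dots\geq a_j$. We can compute $\rho(a)$ with $O(1+\rho(a))$ operations. Constant rows have $\rho=0$, and canonical rows have $\rho\geq n-1$.

Write a non-constant vector $a$ around a circle, and cut the circle at each strict ascent. This partitions the $n$ positions into weakly decreasing pieces. If a cyclic shift of $a$ starts at the beginning of a piece, its value of $\rho$ is the length of that piece. All other shifts have $\rho=0$. Thus the $n$ shifts have values summing to~$n$, and the average of $\rho$ over $\Sn{n}a$ is~$1$.

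The orbit $\An{n}a$ contains at least half of $\Sn{n}a$. Hence the sum of $\rho$ over all rows is at most $2m$, and all values are computed with $O(m)$ operations. At most $2m/(n-1)$ rows satisfy $\rho\geq n-1$. We read these completely and keep the canonical ones.
\end{proof}

Constant rows cause a different difficulty. There may be many of them, and a few entries do not distinguish them from rows that are almost constant. We detect them by counting.

\begin{lem}\label{constant}
With $O(m)$ operations, one can compute the interval $I$, possibly empty or unbounded, such that $x$ satisfies all constant rows if and only if $\ip{\one}{x}\in I$.
\end{lem}

\begin{proof}
We form a list of weighted pairs. Each row $(a,\beta)$ contributes $(a_1,\beta)$ with weight~$1$. In addition, each canonical row contributes the $n$ pairs $(a_i,\beta)$, each with weight $-|\An{n}a|/n$. The orbit length is a multinomial coefficient or $n!/2$, and it is computed with $O(n)$ operations. By Lemma~\ref{canonical}, the list has length $O(m)$ and is built with $O(m)$ operations.

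By transitivity, the number of vectors in $\An{n}a$ with first entry $\alpha$ is $|\An{n}a|\cdot|\{i:a_i=\alpha\}|/n$. The contributions of the non-constant rows therefore cancel, and the total weight of $(\alpha,\beta)$ is the multiplicity of the row $(\alpha\one,\beta)$. In particular, it is non-negative.

The upper bound for $I$ is the smallest ratio $\beta/\alpha$ of positive total weight among the pairs with $\alpha>0$. If the weights of these pairs sum to zero, there is no such bound. Otherwise, find their median ratio with linearly many operations~\cite{BFPRT}. If the smaller ratios have positive total weight, continue with them. If not, return the median if it has positive total weight, and otherwise continue with the larger ratios. Each round halves the list, so the total cost is $O(m)$.

The pairs with $\alpha<0$ give the lower bound in the same way. Finally, $I$ is empty if the pairs with $\alpha=0>\beta$ have positive total weight.
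\end{proof}

\subsection*{\textbf{An Optimal Algorithm}}

\begin{theo}\label{linear}
An IP with $n\geq5$ variables and $m$ rows whose system and utility vector are $\An{n}$-invariant can be solved deterministically with $O(m+n)$ operations.
\end{theo}

\begin{proof}
Compute the canonical rows and the interval~$I$. For each canonical row $(a,\beta)$ and $0\leq r\leq n$, compute the sum $P_r(a)$ of the $r$ largest entries of~$a$. All this takes $O(m)$ operations. Since $\An{n}x(\sigma)=\Sn{n}x(\sigma)$, the largest value of $\ip{ga}{x(qn+r)}$ for $g\in\An{n}$ is $qP_n(a)+P_r(a)$. So $x(qn+r)$ is feasible if and only if
\[qn+r\in I\quad\text{and}\quad qP_n(a)+P_r(a)\leq\beta\ \text{ for all canonical rows }(a,\beta).\]
For each $r\in\{0,\dots,n-1\}$, these are $O(1+m/n)$ inequalities in the single integer variable~$q$. We solve all $n$ systems with $O(m+n)$ operations. This yields the largest $\sigma$ for which $x(\sigma)$ is feasible, or it shows that there is no such $\sigma$ or that there are arbitrarily large ones. By Lemma~\ref{neighbor}, the IP is solved.
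\end{proof}

The bound is best possible. The output has $n$ entries, and for a system $\ip{\one}{x}\leq b_i$, $1\leq i\leq m$, every $b_i$ has to be read.

\section{Arbitrary Utility Vectors}

Consider the IP with $c=(5,4,3,2,1)$ and the $\Sn{5}$-invariant system
\[0\leq x_i\leq3\quad(1\leq i\leq5),\qquad x_1+\dots+x_5\leq7.\]
Its only optimal point is $(3,3,1,0,0)$, so the points $x(\sigma)$ and their permutations no longer suffice. However, feasibility depends only on the largest entry, the smallest entry and the sum. Once these are known, the remaining entries can be chosen greedily. We show that every invariant system has a structure of this kind.

\subsection*{\textbf{Reducing to Few Variables}}

Let the system be $G$-invariant with at most $m$ rows, where $m\geq n$. For a cell~$C$, write $s=|C|$ and $k=k(s,m)$. We call $C$ \emph{long} if $s>2k+2$. In that case $k\geq1$, because $3\leq s\leq m$.

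\begin{lem}\label{middle}
Let $C$ be a long cell, and let $\alpha_1\geq\dots\geq\alpha_s$ be the coefficients of a row on~$C$. Then $\alpha_{k+1}=\dots=\alpha_{s-k}$. Moreover, the set of rows is invariant under $\Sym(C)$.
\end{lem}

\begin{proof}
Suppose that $\alpha_j>\alpha_{j+1}$ for some $j$ with $k+1\leq j\leq s-k-1$. Then the row determines the set of positions of its $j$ largest coefficients in~$C$. As $\Alt(C)$ is transitive on the $j$-subsets of~$C$, the orbit of the row has at least $\binom sj\geq\binom s{k+1}>m$ elements. This is impossible. It follows that each row is fixed by a transposition of~$C$, so its orbits under $\Alt(C)$ and $\Sym(C)$ agree.
\end{proof}

Label the indices of each long cell by $1,\dots,s$ such that $c_1\geq\dots\geq c_s$, and call $J=\{k+1,\dots,s-k\}$ its \emph{middle}. A vector or a row is \emph{ordered} if it is weakly decreasing on every long cell. Lemma~\ref{middle} and the rearrangement inequality give the following statement. Its second part is used in \cite[Section 6]{HRS1} to discard rows.

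\begin{rem}\label{ordered}
Sorting a point within the long cells preserves feasibility and does not decrease its utility value. An ordered point is feasible if it satisfies all ordered rows.
\end{rem}

\begin{defi}
The \emph{reduced program} keeps the variables outside the middles and replaces each middle $J$ by two integer variables $y$ and~$w$. In the utility function, $\sum_{j\in J}c_jx_j$ is replaced by~$w$. Only the ordered rows are kept. Each of them has a constant coefficient $\alpha$ on~$J$, and $\alpha\sum_{j\in J}x_j$ is replaced by $\alpha y$. For each long cell, with $u=x_k$ and $\ell=x_{s-k+1}$, we add the constraints
\begin{gather}
x_1\geq\dots\geq x_k\geq x_{s-k+1}\geq\dots\geq x_s,\qquad |J|\,\ell\leq y\leq|J|\,u,\label{range}\\
w\leq c_hy+u\sum_{j\in J,\,j<h}(c_j-c_h)+\ell\sum_{j\in J,\,j>h}(c_j-c_h)\qquad(h\in J).\label{value}
\end{gather}
\end{defi}

\begin{theo}\label{reduction}
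Let $G\leq\Sn{n}$ and $m\geq n$. An IP with a $G$-invariant system of at most $m$ rows and an arbitrary utility vector reduces in polynomial time to a single IP with at most $2d(G,m)$ variables and $m+2n$ rows. The group need not be given.
\end{theo}

\begin{proof}
Each cell accounts for at most $2k+2$ variables of the reduced program, and each long cell adds $s+1$ rows. This gives the stated size.

Let $x$ be a feasible integer point. By Remark~\ref{ordered}, we may assume that it is ordered. For each middle, put $y=\sum_{j\in J}x_j$ and $w=\sum_{j\in J}c_jx_j$. The ordered rows and \eqref{range} hold. So does \eqref{value}, because $\ell\leq x_j\leq u$ on $J$ and
\begin{equation}\label{identity}
\sum_{j\in J}c_jx_j=c_hy+\sum_{j\in J}(c_j-c_h)x_j.
\end{equation}
We obtain a feasible point of the reduced program with the same utility value.

Conversely, take a feasible point of the reduced program. On each middle, start with $x_j=\ell$ and raise the entries from left to right, each up to at most~$u$, until their sum is~$y$. This is possible by~\eqref{range}, and the result is computed by a division with remainder. The integer point $x$ is ordered and satisfies the ordered rows, so it is feasible. In each middle there is an index $h$ with $x_j=u$ for $j<h$ and $x_j=\ell$ for $j>h$. For this~$h$, \eqref{value} and \eqref{identity} yield $w\leq\sum_{j\in J}c_jx_j$. Thus the utility value has not decreased.

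Hence the two programs are simultaneously infeasible or unbounded, and otherwise an optimal point of the reduced program yields one of the original program.

If $G$ is unknown, we use the full symmetry group of the system. Its cells are found by testing all 3-cycles, and its effective dimension is at most $d(G,m)$ by Lemma~\ref{dim}(b).
\end{proof}

\subsection*{\textbf{A Polynomial Algorithm for the Alternating Group}}

\begin{cor}\label{poly}
The programs of Theorem~\ref{reduction} can be solved in deterministic time $2^{O(d(G,m))}L^{O(1)}$, and thus in time $L^{O(\kappa(G))}$. In particular, an IP with an $\An{n}$-invariant system can be solved in polynomial time for every utility vector.
\end{cor}

\begin{proof}
Apply Theorem~\ref{general}(c) to the reduced program. We may choose $m\leq L$, so the second bound follows from Lemma~\ref{dim}(a). Finally, $\kappa(\An{n})=1$ for $n\geq3$.
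\end{proof}

For $\An{n}$, the reduced program has at most $2k+2\leq2\log2m$ variables. If $\log m\leq n^{1-\varepsilon}$, then also $n^{\varepsilon k}\leq(n/k)^k\leq m$. Parts (a) and (b) of Theorem~\ref{general} therefore give the following.

\begin{rem}\label{older}
Independently of~\cite{SE}, an IP with an $\An{n}$-invariant system can be solved in time $L^{O(1/\varepsilon)}$ if $\log m\leq n^{1-\varepsilon}$, and always in randomized time $L^{O(\log\log\log L)}$.
\end{rem}

For polynomially many rows, an arbitrary utility vector costs little more than an invariant one.

\begin{cor}
Fix an integer $r\geq1$. For an IP with an $\An{n}$-invariant system of $m\leq n^r$ rows and entries of at most $\varphi$ bits, an optimal point, if one exists, can be found with an expected number of $O(m+(n+\varphi)\log n)$ operations.
\end{cor}

\begin{proof}
For large $n$, we have $k(n,n^r)\leq r$, so the single cell is long. By Lemma~\ref{middle}, the set of rows is unchanged when we relabel the variables to sort~$c$, and the canonical rows are the non-constant ordered rows. Lemmas~\ref{canonical} and~\ref{constant} replace the ordered rows by $O(1+m/n)$ inequalities. The coefficients of \eqref{value} come from partial sums of~$c$. So $O(m+n\log n)$ operations produce a reduced program with at most $2r+2$ variables, $O(m/n+n)$ rows and entries of $O(\varphi+\log n)$ bits. Apply the last statement of Theorem~\ref{general} to it, or to the original program if $n$ is bounded.
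\end{proof}

Note that not even one additional row can be exempted from the symmetry. The system $0\leq x_i\leq1$ with one arbitrary row and an arbitrary utility vector is the knapsack problem.

\section{Arbitrary Groups}\label{hard}

A group without 3-cycles may still be large and multiply transitive, yet Theorem~\ref{reduction} gains nothing from it. We now show that this is unavoidable. The idea is to write a hard program close to a point at which all symmetric copies of its inequalities are redundant, and to use the utility vector to enforce equations between them.

\subsection*{\textbf{Marking Points}}

\begin{defi}
Let $G\leq\Sn{n}$ and $z\in\mathbb{Q}^n$. A vector $a\in\Z^n$ is \emph{leading} for $(G,z)$ if
\[\ip{ga}{z}<\ip{a}{z}\qquad\text{for all }g\in G\setminus G_a.\]
We say that $z$ \emph{marks} the point $i$ for $G$ \emph{at cost} $M$ if there is a leading vector $a$ with $G_a\leq G_i$ and $|Ga|\leq M$. Such a vector is a \emph{marker} of~$i$.
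\end{defi}

A leading vector stays leading if we pass to a subgroup, multiply $z$ by a positive number, or add to $z$ a vector fixed by~$G$. In particular, we can always make $z$ integral. Since the inequalities are strict, we can also replace $z$ by $Rz+(1,2,\dots,n)$ with $R$ large, which makes its entries distinct.

\begin{lem}\label{combine}
Let $z$ be integral and let $a$ be leading for $(G,z)$.
\begin{enumerate}[(a)]
\item If $a'$ is leading for $(G,z)$, then so is $\lambda a+\lambda'a'$ for all positive integers $\lambda,\lambda'$.
\item If $a'$ is leading for $(G_a,z)$, then $Ra+a'$ is leading for $(G,z)$ for every integer $R>2\|a'\|_1\|z\|_\infty$.
\end{enumerate}
In both cases, the new vector has stabilizer $G_a\cap G_{a'}$ and orbit length $|Ga|\cdot|G_aa'|$.
\end{lem}

\begin{proof}
The group $G_a\cap G_{a'}$ fixes the new vector. It suffices to show that every other $g\in G$ strictly decreases its product with~$z$. This is clear in (a), and in (b) for $g\in G_a$. For $g\notin G_a$ in (b), the product changes by at most $-R+2\|a'\|_1\|z\|_\infty<0$.
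\end{proof}

\begin{con}
Groups are given by generators. Orbits, membership, and stabilizers of points and of blocks of an invariant partition are computable in polynomial time~\cite{Se}. Whenever we take an integer $R$ \emph{large}, it only has to dominate explicitly bounded terms, as in Lemma~\ref{combine}, so polynomially many bits suffice. Such choices are nested a bounded number of times. Thus all vectors constructed in this section are computed in polynomial time.
\end{con}

Our aim is to mark a constant times $d(G,m)$ points at cost $m^{O(1)}$.

\subsection*{\textbf{Separating Points}}

Let $H\leq\Sym(\Omega)$ with $\Omega=\{1,\dots,s\}$ and $s\geq3$. Number the orbits of $H$ on $\Omega\times\Omega$ by distinct integers in $\{0,\dots,s^2-1\}$, and let $\chi(i,x)$ be the number of the orbit of $(i,x)$. We use the notion of twins from the theory of coherent configurations, compare \cite[Section 2]{Ba}.

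\begin{defi}
The points $i,j$ are \emph{twins} for $H$ if $i=j$ or the transposition $(i\,j)$ preserves~$\chi$. A point $x$ \emph{separates} $i$ and $j$ if $\chi(i,x)\neq\chi(j,x)$.
\end{defi}

Being twins is an $H$-invariant equivalence relation. Twins lie in the same orbit, and twins for a subgroup of $H$ are twins for~$H$.

\begin{lem}\label{twins}
Distinct points $i,j$ are twins if and only if no $x\notin\{i,j\}$ separates them. If $B$ is a twin class with $|B|\geq2$, then $H_B$ is 2-transitive on~$B$, and $H_B\cap H_x$ is transitive on $B$ for every $x\notin B$.
\end{lem}

\begin{proof}
Twins are clearly not separated by a third point. Conversely, suppose that no third point separates $i$ and~$j$. As $s\geq3$, they lie in the same orbit. Hence $\chi(i,i)=\chi(j,j)$, and the vectors $\chi(i,\cdot)$ and $\chi(j,\cdot)$ are permutations of each other. They agree outside $\{i,j\}$, so $\chi(i,j)=\chi(j,i)$. Also $\chi(x,i)=\chi(x,j)$ for $x\notin\{i,j\}$, since the orbit of a pair determines that of the reversed pair. Thus $(i\,j)$ preserves~$\chi$.

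The remaining statements hold because $\Sym(B)$ preserves $\chi$, and an element of $H$ that maps one point of $B$ into $B$ stabilizes~$B$.
\end{proof}

Call $T\subseteq\Omega$ \emph{good} if any two distinct points of $T$ are separated by a point outside~$T$. The next lemma is an analogue of the bounds on locating sets in twin-free graphs in \cite{GGM,FHLS}, and it is proved by a similar count.

\begin{lem}\label{good}
If $H$ has $\tau$ twin classes, one can find a good set with at least $\tau/3$ points.
\end{lem}

\begin{proof}
Let $X$ be a set of representatives of the twin classes. Choose greedily an inclusion-maximal good set $T\subseteq X$. There is a set $S\subseteq\Omega\setminus T$ with $|S|<|T|$ that separates all pairs in~$T$: add points one at a time, each of which refines the partition of $T$ obtained so far. Put $T'=X\setminus(T\cup S)$. Since $\tau\leq2|T|+|T'|$, it suffices to prove that $T'$ is good.

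For $j\in T'$, the set $T\cup\{j\}$ is not good, although $S$ separates all pairs in~$T$. So there is $\pi(j)\in T$ that is not separated from $j$ by any point outside $T\cup\{j\}$. Let $j,j'\in T'$ be distinct. If $\pi(j)\neq\pi(j')$, a point of $S$ separating these two also separates $j$ and~$j'$. If $\pi(j)=\pi(j')$, then no point outside $T\cup\{j,j'\}$ separates $j$ and~$j'$. As they are not twins, a point of $T$ separates them. In both cases, the separating point is outside~$T'$.
\end{proof}

We mark a good set by the familiar device of placing points on a parabola.

\begin{lem}\label{parabola}
If $H$ has $\tau$ twin classes, then some vector marks at least $\tau/3$ points for $H$ at cost~$s$.
\end{lem}

\begin{proof}
Take a good set $T$ from Lemma~\ref{good}. The vectors $f_j=\chi(j,\cdot)\in\Z^s$ satisfy $gf_j=f_{gj}$ for $g\in H$. Define $u_x=0$ for $x\in T$ and $u_x=-s^{2x}$ otherwise, and put $\theta_j=\ip{f_j}{u}$. By the uniqueness of expansions in base $s^2$, the integers $\theta_j$ with $j\in T$ are distinct. Define $w_x=-\theta_x^2$ for $x\in T$ and $w_x=0$ otherwise. For large $R$, put
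\[z=Ru+w,\qquad a_j=Re_j+2\theta_jf_j\quad(j\in T).\]
If $g\in H$ and $l=gj$, then
\[\ip{ga_j}{z}=R^2u_l+R(w_l+2\theta_j\theta_l)+2\theta_j\ip{f_l}{w}.\]
For $l\notin T$, the coefficient of $R^2$ is negative. For $l\in T$, it vanishes, and the coefficient of $R$ is $\theta_j^2-(\theta_j-\theta_l)^2$. So the maximum is attained only for $l=j$. As $H_j$ fixes $a_j$, the vector $a_j$ is leading with stabilizer~$H_j$.
\end{proof}

\subsection*{\textbf{Large Twin Classes}}

On a large twin class, the group acts 2-transitively. Unless this action is a giant, fixing at most three points splits the class into many pieces.

\begin{lem}\label{split}
Let $K$ be 2-transitive but not 3-transitive of degree $s\geq4$, and let $p\neq q$. Then $K_p\cap K_q$ has at least $(s-1)/2$ twin classes.
\end{lem}

\begin{proof}
For $j\neq x$, let $[j]_x$ be the twin class of $j$ for $K_x$. It does not contain~$x$, and $g[j]_x=[gj]_{gx}$ for $g\in K$. By 2-transitivity, all these classes have the same size~$\lambda$, which divides $s-1$. If $\lambda=s-1$, then $K$ is 3-transitive by Lemma~\ref{twins}. Hence $\lambda\leq(s-1)/2$.

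We claim that, for distinct points $j,x,y$,
\begin{equation}\label{exchange}
j\in[y]_x\quad\Longrightarrow\quad j\in[x]_y.
\end{equation}
Suppose that $j\in[y]_x$ but $x\notin[j]_y$. For each $j'\in[j]_y$, some element of $K_y$ then maps $(j,x)$ to $(j',x)$. This element preserves $[y]_x$, so $j'\in[y]_x$. Thus $[y]_x$ contains the $\lambda+1$ points of $[j]_y\cup\{y\}$, a contradiction.

Now let $j,j'\notin\{p,q\}$ be distinct twins for $K_p\cap K_q$. Then $j'\in[j]_p\cap[j]_q$, and \eqref{exchange} gives $j'\in[p]_j\cap[q]_j$. Hence $q\in[p]_j$. Using \eqref{exchange} again, we get $q\in[j]_p$, that is, $j\in[q]_p$. Consequently, no two of the $s-1-\lambda$ points outside $\{p\}\cup[q]_p$ are twins for $K_p\cap K_q$.
\end{proof}

\begin{lem}\label{nongiant}
Let $H$ be 2-transitive of degree $s\geq25$ and not a giant. Then some vector marks at least $s/7$ points for $H$ at cost~$s^4$.
\end{lem}

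\begin{proof}
By Theorem~\ref{groups}(b), Lemma~\ref{split} applies either to $H$ or to a point stabilizer acting on the other $s-1$ points. So there is a set $F$ of at most three points such that $H_{(F)}$ has at least $(s-2)/2$ twin classes. By Lemma~\ref{parabola}, an integral vector $z$ marks at least $(s-2)/6\geq s/7$ points for $H_{(F)}$ at cost~$s$.

The markers stay leading if we change $z$ on~$F$. Make these entries distinct and larger than all others. Let $a$ be supported on $F$, with distinct positive entries in the same order as those of~$z$. By the rearrangement inequality, $a$ is leading for $(H,z)$. It has stabilizer $H_{(F)}$ and orbit length at most~$s^3$. Apply Lemma~\ref{combine}(b) to $a$ and each marker.
\end{proof}

It remains to relate the giant actions to the cells.

\begin{lem}\label{giant}
Let $B$ be a twin class of $G\leq\Sn{n}$ of size $s\geq25$ with $2^s>(2n)^4$. If $G_B$ induces a giant on~$B$, then $B$ is a cell.
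\end{lem}

\begin{proof}
A transitive subgroup of $\Sn{s}$ that is not a giant has index at least $2^{s/4}$. For primitive groups, this follows from Theorem~\ref{groups}(a). If the group preserves a partition into $r\geq2$ blocks of size $u\geq2$, its index is at least the number of such partitions, which is
\[\prod_{i=2}^r\binom{iu-1}{u-1}\geq2^{(u-1)(r-1)}\geq2^{s/4}.\]

Let $x\notin B$. The group induced by $G_B\cap G_x$ on $B$ is transitive by Lemma~\ref{twins}, and its index in $\Sym(B)$ is at most $2n<2^{s/4}$. Hence it is a giant. We apply Theorem~\ref{groups}(c) to the restriction map $G_B\to\Sym(B)$. It shows that the pointwise stabilizer of the complement of $B$ induces a giant on~$B$. Therefore $\Alt(B)\leq G$, and $B$ lies in a cell~$C$.

For distinct $i,j\in C$ and any $x\notin\{i,j\}$, some 3-cycle in $\Alt(C)$ maps $i$ to $j$ and fixes~$x$. So $i$ and $j$ are twins, and $C=B$.
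\end{proof}

We can now assemble the markers of the different classes.

\begin{theo}\label{marking}
Let $G\leq\Sn{n}$ and $m\geq n\geq3$. In polynomial time, one can compute an integral vector that marks at least $d(G,m)/79$ points for $G$ at cost $m^8$, together with their markers.
\end{theo}

\begin{proof}
Call a twin class $B$ \emph{large} if $|B|\geq25$. Its \emph{weight} is $1+k(|B|,m)$ if it is both large and a cell, and $|B|$ otherwise. Let $d_1$ be the total weight of the large classes and $d_0$ that of the others. Every cell contributes at most its size to $d(G,m)$, so $d(G,m)\leq d_0+d_1$. There are at least $d_0/24$ twin classes. Hence Lemma~\ref{parabola} marks at least $d_0/72$ points at cost~$n$. Since $\max\{d_0/72,d_1/7\}\geq(d_0+d_1)/79$, it suffices to find another vector that marks at least $d_1/7$ points.

First consider a single large class $B=\{1,\dots,s\}$, and let $H$ be the group induced on it by~$G_B$. For $z=(s,s-1,\dots,1)$, the vector $2(e_1+\dots+e_{j-1})+e_j$ is a marker of $j$ for~$H$, with orbit length at most $j\binom sj$. There are three cases.
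\begin{enumerate}[1)]
\item If $B$ is a cell, this marks $k(s,m)\geq1$ points at cost $nm$.
\item If $B$ is not a cell and $2^s\leq(2n)^4$, it marks all points at cost $s2^s\leq16n^5\leq n^6$.
\item Otherwise, $H$ is 2-transitive and not a giant, by Lemmas~\ref{twins} and~\ref{giant}. Then Lemma~\ref{nongiant} marks at least $s/7$ points at cost~$s^4$.
\end{enumerate}
In each case, the number of points marked for $H$ is at least one seventh of the weight of~$B$, and the cost is at most~$m^6$.

Now let $B_1,\dots,B_r$ be the large classes, which are permuted by~$G$. We may assume that the vector just found for $B_h$ has distinct entries. After multiplying it by a positive number and adding a constant vector, its entries have sum~$h$, and the difference between the largest and the smallest is $r^2+1-h^2$. Let $z$ agree with these vectors on the large classes and vanish elsewhere.

Let $p$ and $q$ be the positions of the largest and the smallest entry in~$B_h$, and put
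\[a=2h\sum_{i\in B_h}e_i+e_p-e_q.\]
If $gB_h=B_l$, then
\[\ip{ga}{z}=2hl+z_{gp}-z_{gq}\leq2hl+r^2+1-l^2=\ip{a}{z}-(h-l)^2.\]
The value $\ip az$ is reached only if $l=h$, $gp=p$ and $gq=q$. Hence $a$ is leading for $(G,z)$, with stabilizer $G_p\cap G_q\leq G_{B_h}$ and orbit length at most~$n^2$. Each marker found for $B_h$, extended by zeros, is leading for $(G_a,z)$. After we clear the denominators of~$z$, Lemma~\ref{combine}(b) turns it into a marker for $G$ with orbit length at most $n^2m^6\leq m^8$.
\end{proof}

\subsection*{\textbf{Embedding Hard Programs}}

We want to use the products of $x$ with leading vectors as new integer variables. For this purpose, they have to take all integer values independently.

\begin{lem}\label{lattice}
Suppose that an integral vector $z$ marks $2r$ points for $G$ at cost~$M$. Then one can compute leading vectors $v_1,\dots,v_r$ with orbit lengths at most $M^2$ such that the matrix $V$ with these rows has an integral right inverse.
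\end{lem}

\begin{proof}
Let $i_1,\dots,i_r,j_1,\dots,j_r$ be the marked points, and let $a_h$ be the sum of the markers of $i_h$ and~$j_h$. By Lemma~\ref{combine}(a), it is leading with orbit length at most $M^2$, and its stabilizer fixes $i_h$ and~$j_h$. By Lemma~\ref{combine}(b), the vectors
\[v_h=Ra_h+e_{i_h}+\mu e_{j_h}\]
are leading with the same stabilizers, for any positive integer $\mu$ and large~$R$.

The minors of $V$ in the columns $i_1,\dots,i_r$ and $j_1,\dots,j_r$ have the form
\[f(R)=\det(RY+E),\qquad f_\mu(R)=\det(RY'+\mu E),\]
where $E$ is the identity matrix and the integral matrices $Y,Y'$ do not depend on $R$ or~$\mu$. Both polynomials have non-zero constant terms, and the roots of $f_\mu$ are $\mu$ times those of~$f_1$. Hence $f$ and $f_\mu$ have no common root for some $\mu\leq r^2+1$. For this~$\mu$, the Euclidean algorithm yields a positive integer $\Delta$ in the ideal of $\Z[X]$ generated by $f$ and~$f_\mu$.

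Let $R$ be a large multiple of~$\Delta$. A prime dividing both $f(R)$ and $f_\mu(R)$ would divide $\Delta$ and hence~$R$, which contradicts $f(R)\equiv1\pmod R$. So $V$ has rank $r$ modulo every prime, and $V\Z^n=\Z^r$. A right inverse is obtained from the Hermite normal form \cite[Chapter 5]{Sch}.
\end{proof}

\begin{theo}\label{embedding}
Let $G\leq\Sn{n}$ be any group, let $m\geq n$, and let $1\leq N\leq d(G,m)/316$. Let $Dy\leq b'$ be an integral system with $N$ variables and $M$ rows, each having at most three non-zero coefficients. In time polynomial in $m$ and the input length, one can construct a $G$-invariant system with at most $(M+N)m^{48}$ rows, a vector $c$ and an integer $\gamma$ such that the following are equivalent:
\begin{enumerate}[(a)]
\item the system $Dy\leq b'$ has an integer solution;
\item the $G$-invariant system has an integer solution $x$ with $\ip cx\geq\gamma$.
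\end{enumerate}
\end{theo}

\begin{proof}
Theorem~\ref{marking} provides an integral vector $z$ that marks $4N$ points at cost~$m^8$. Lemma~\ref{lattice} gives leading vectors $v_1^+,\dots,v_N^+,v_1^-,\dots,v_N^-$ with orbit lengths at most $m^{16}$, and an integral right inverse $W$ of the matrix with these rows. For a large integer~$R$, put $\ell_i^\pm(x)=\ip{v_i^\pm}{x-Rz}$, and consider the inequalities
\begin{align}
\ell_i^+(x)+\ell_i^-(x)&\leq0&&(1\leq i\leq N),\label{pair}\\
\sum_{i:\,D_{hi}>0}D_{hi}\,\ell_i^+(x)+\sum_{i:\,D_{hi}<0}|D_{hi}|\,\ell_i^-(x)&\leq b'_h&&(1\leq h\leq M).\label{copy}
\end{align}
By Lemma~\ref{combine}(a), their coefficient vectors are leading, with orbit lengths at most $m^{48}$. Our system consists of these rows and all their images under~$G$. Put $c=\sum_i(v_i^++v_i^-)$ and $\gamma=R\ip cz$.

Suppose that $x$ satisfies (b). The left sides of \eqref{pair} sum to $\ip cx-\gamma\geq0$, so they all vanish. By \eqref{copy}, the integers $y_i=\ell_i^+(x)$ satisfy $Dy\leq b'$.

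Suppose that (a) holds. Then there is an integer solution $y$ with $\|y\|_\infty\leq U$, where $U$ has polynomially many bits and can be computed in advance \cite[Section 17.1]{Sch}. Put $x'=W(y,-y)$ and $x=Rz+x'$. Then $\ell_i^\pm(x)=\pm y_i$. Hence \eqref{pair} and \eqref{copy} hold, and $\ip cx=\gamma$. Let $a$ be the coefficient vector of one of these rows, and let $ga\neq a$. Since $a$ is leading,
\[\ip{ga}{x}-\ip{a}{x}\leq-R+2\|a\|_1\|x'\|_\infty.\]
The last term is bounded in terms of $a$, $W$ and $U$, none of which depends on~$R$. For large~$R$, the point $x$ therefore satisfies all images of the rows as well.
\end{proof}

\subsection*{\textbf{A Dichotomy}}

A 3-CNF formula in $N$ variables is expressed by $0\leq y_i\leq1$ and at most $(2N)^3$ clause inequalities. Here $M+N\leq11N^3\leq m^3$, so Theorem~\ref{embedding} produces at most $m^{51}$ rows in time $m^{O(1)}$. Taking $m=n$ and using $d(G,n)\geq\kappa(G)$, we obtain NP-hardness.

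\begin{cor}\label{np}
Let $G_1,G_2,\dots$ be permutation groups such that $\kappa(G_j)\geq j$ and generators of $G_j$ can be listed in time $j^{O(1)}$. Then it is NP-hard to solve the IPs whose system is invariant under one of these groups. In particular, this holds if each $G_j$ is primitive of degree at least $j$ and not a giant.
\end{cor}

An arbitrary class of groups need not be computable, and it may omit most degrees. To cover all classes, we use the following strengthening of the exponential time hypothesis of~\cite{IP}, which is non-uniform and concerns all large input lengths.
\begin{quote}
(H) There is $\delta>0$ such that, for all large $N$, every Boolean circuit deciding the satisfiability of 3-CNF formulas in $N$ variables has size at least $2^{\delta N}$.
\end{quote}

\begin{cor}\label{dichotomy}
Let $\mathcal G$ be any class of permutation groups. Consider the IPs with arbitrary utility vector whose system is invariant under a group in~$\mathcal G$.
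\begin{enumerate}[(a)]
\item If $d(G,m)/\log2m$ is bounded over all $G\in\mathcal G$ and all $m$ at least the degree of~$G$, they can be solved in polynomial time.
\item Otherwise, assuming \textup{(H)}, they cannot be solved in polynomial time, nor in time $2^{o(d(G,m))}L^{O(1)}$, even if $G$ is given.
\end{enumerate}
A class of transitive groups falls under (a) if and only if $\kappa$ is bounded on it. A class of primitive groups falls under (a) if and only if all its members of sufficiently large degree are alternating or symmetric groups in their natural action.
\end{cor}

\begin{proof}
Part (a) follows from Corollary~\ref{poly}. For (b), choose pairs $(G,m)$ along which $d(G,m)/\log2m\to\infty$, and put $N=\lfloor d(G,m)/316\rfloor$. Then $N\to\infty$ and $m=2^{o(N)}$. Moreover, $d(G,m^{51})=\Theta(N)$ by Lemma~\ref{dim}(c). Suppose that an algorithm as in (b) exists. Combined with Theorem~\ref{embedding}, it decides formulas in $N$ variables in time $2^{o(N)}$, given $m$ and at most $n^2$ generators of~$G$. Fixing these data yields circuits of size $2^{o(N)}$ for infinitely many~$N$, contrary to~(H).

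If $\kappa$ is bounded, the condition in (a) holds by Lemma~\ref{dim}(a). Conversely, the cells of a transitive group have a common size $s=n/\kappa(G)$. For $m=\max\{n,2^s\}$, we have $k(s,m)=\lfloor s/2\rfloor$, so $d(G,m)\geq n/2$ and
\[\frac{d(G,m)}{\log2m}\geq\min\Bigl\{\frac{n}{2\log2n},\ \frac{\kappa(G)}4\Bigr\}.\]
This is unbounded if $\kappa$ is. Finally, a primitive group that is not a giant has $n$ cells.
\end{proof}

\section{Conclusion}

The theorem of Herr and B\"odi assumes symmetry of both the inequalities and the utility vector. Under both assumptions, the complexity is $\Theta(m+n)$ operations. The first assumption alone still gives a polynomial algorithm, because an explicitly listed $\An{n}$-invariant system depends only on the sum of the variables and on logarithmically many of their extreme values.

For a general group and arbitrary utility vectors, the effective dimension takes the place of the number of variables. It depends only on the subgroup generated by the 3-cycles. Under~(H), all further symmetry improves the worst case by at most a constant factor in the exponent and a polynomial factor. The hard programs use large coefficients, and we have not optimized the constants in their construction, so such symmetry may well remain useful in practice.

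\end{document}
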